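\documentclass[a4paper,10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Sets}{\mathcal S}
\newcommand{\Trees}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\Exp}{\mathbb E}
\newcommand{\tO}{\tilde O}
\DeclareMathOperator{\rc}{rc}

\begin{document}
\title{The Nondeterministic Communication Complexity of the\\
Spanning Tree Polytope to Within $1+o(1)$ Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rectangle covering number of the Spanning Tree polytope of the complete graph on $n$ nodes has order $n^2\log n$. The protocol of Khoshkhah and Theis (2017) uses $(2+o(1))\,n^2\log_2 n$ rectangles, and Pelleriti and Pokutta (2026) showed that $(\frac1{200}-o(1))\,n^2\log_2 n$ are needed, even fractionally.

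We prove that the rectangle covering number lies between $(\frac12-o(1))\,n^2\log_2 n$ and $n^2\log_2 n$. This determines the nondeterministic communication complexity to within $1+o(1)$ bits. We also show that the fractional rectangle covering number is $(\frac12+o(1))\,n^2\ln n$. In particular, the two numbers are not asymptotically equal.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $P_n$ be the Spanning Tree polytope, the convex hull of the characteristic vectors of the trees on $[n]=\{1,\dots,n\}$. We assume $n\ge4$ throughout. By a theorem of Edmonds~\cite{Edmonds}, $P_n$ is described by
\begin{subequations}
\begin{align}
 \textstyle\sum_{e\in\binom{[n]}2}x_e&=n-1,\\
 \textstyle\sum_{e\in\binom S2}x_e&\le |S|-1 &&\text{for } S\subsetneq[n],\ |S|\ge2,\label{eq:sub}\\
 x_e&\ge0&&\text{for } e\in\tbinom{[n]}2,\label{eq:nng}
\end{align}
\end{subequations}
and each of these inequalities defines a facet. Auxiliary variables bring the number of inequalities down to $O(n^3)$~\cite{Wong,Martin}.

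The classical way to bound the size of such extended formulations from below is due to Yannakakis~\cite{Yannakakis}; see also~\cite{FKPT}. For a polytope $P$, let $f_P$ map a facet--vertex pair to $1$ if the vertex is off the facet, and to $0$ otherwise. Every extension of $P$ has at least $\rc(f_P)$ facets, where $\rc$ is the \emph{rectangle covering number}. As in~\cite{KT}, the \emph{nondeterministic communication complexity} is the real number $\log_2\rc(f_P)$. We write $\rc^*$ for the \emph{fractional} rectangle covering number. (Section~\ref{sec:basics} has the definitions.)

For $P_n$, the inequalities that matter are those in~\eqref{eq:sub}. Let $\Sets$ be the family of sets $S$ occurring there, and let $\Trees$ be the set of trees on $[n]$. The corresponding part of $f_{P_n}$ is
\[
 f_n\colon\Sets\times\Trees\to\{0,1\},\qquad
 f_n(S,T)=\begin{cases}1&\text{if the induced forest $T[S]$ is disconnected,}\\0&\text{otherwise.}\end{cases}
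\]

Weltge~\cite{Weltge} proved $\rc^*(f_{P_n})=O(n^{8/3}\log n)$. Khoshkhah and Theis~\cite{KT} then found a protocol of cost $2\log_2n+\log_2\log_2n+O(1)$, whose set of certificates has size $(2+o(1))\,n^2\log_2n$. Pelleriti and Pokutta~\cite{PP} recently showed that this order of magnitude is correct, by proving $\rc^*(f_n)\ge(\frac1{200}-o(1))\,n^2\log_2n$. These explicit bounds are a factor of $400$, or more than $8$ bits, apart. Another version~\cite{PP2} of their preprint gives a near-cubic lower bound on the extension complexity, and contains a fractional covering of weight $(1+o(1))\,n^2\ln n$.

We improve the bounds on the covering numbers from both sides.

\begin{theorem}\label{thm:main}
As $n\to\infty$,
\[
 \bigl(\tfrac12-o(1)\bigr)\,n^2\log_2n\ \le\ \rc(f_{P_n})\ \le\ n(n-1)\log_2n .
\]
Hence the nondeterministic communication complexity of $f_{P_n}$ is at most $2\log_2n+\log_2\log_2n$, and at least $2\log_2n+\log_2\log_2n-1-o(1)$.
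\end{theorem}

\begin{theorem}\label{thm:frac}
As $n\to\infty$, we have $\rc^*(f_{P_n})=\bigl(\frac12+o(1)\bigr)\,n^2\ln n$.
\end{theorem}

The logarithms in the two theorems have different bases, so $\rc/\rc^*\ge 1/\ln2-o(1)$. The method of~\cite{PP} puts weights on the inputs and bounds the weight of a rectangle. Any such argument also bounds $\rc^*$, and therefore cannot prove Theorem~\ref{thm:main}. We instead convert arbitrary rectangles into the ``rules'' of a simpler covering problem, whose integral solutions satisfy a Kraft-type inequality.

Several ingredients come from earlier work. Our protocol uses the same kind of rectangles as~\cite{KT}, with a binary tree in place of their dyadic distances. Our fractional covering is a symmetrized form of the one in~\cite[Section~5]{PP2}. The trees in our lower bound are the double brooms of~\cite{PP} with additional hubs. From~\cite{PP} we also take the idea of using stars in these trees to force nodes into the sets of a rectangle. Replacing a set family by a few small kernels follows Razborov's approximation method~\cite{Razborov}, Rossman's quasi-sunflowers~\cite{Rossman}, and the spread approximations of Kupavskii and Zakharov~\cite{KZ}.

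\paragraph{Organization.}
Section~\ref{sec:basics} fixes the terminology, and Section~\ref{sec:prot} proves the upper bounds. Section~\ref{sec:lower} derives both lower bounds from one Reduction Lemma, which is proved in Section~\ref{sec:red}. Section~\ref{sec:concl} discusses the remaining bit.

\section{Rectangle Coverings and Witnesses}\label{sec:basics}
A \emph{$1$-rectangle} of a boolean function $f$ of two arguments is a product set $\cA\times\cB$ on which $f$ equals~$1$. The number $\rc(f)$ is the least number of $1$-rectangles that cover $f^{-1}(1)$. A \emph{fractional covering} gives nonnegative weights to the $1$-rectangles so that each element of $f^{-1}(1)$ lies in rectangles of total weight at least~$1$. The least total weight of a fractional covering is $\rc^*(f)$.

A covering can be read as a protocol. Alice holds the first argument and Bob the second. A Prover names a rectangle $\cA\times\cB$ of the covering, the \emph{certificate}. Alice accepts if her input is in $\cA$, and Bob accepts if his is in $\cB$. The Prover can make both accept exactly when the value of $f$ is~$1$.

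A \emph{$p$-random} subset of a set contains each element independently with probability~$p$.

\subsubsection*{Witness Rectangles}
We have $f_n(S,T)=1$ if and only if some $t\notin S$ lies on the path in $T$ between two nodes $u,v\in S$. Following~\cite{KT}, we call $(u,t,v)$ a \emph{witness}. For an unordered pair $\{u,v\}$ and a nonempty $D\subseteq[n]\setminus\{u,v\}$, define the \emph{witness rectangle}
\[
 R(u,v,D):=\{S\in\Sets\mid u,v\in S,\ S\cap D=\emptyset\}\times
 \{T\in\Trees\mid\text{the $u$--$v$ path in $T$ meets }D\}.
\]
Each of its elements has a witness, so it is a $1$-rectangle. The lower bounds in Theorems~\ref{thm:main} and~\ref{thm:frac} apply to all $1$-rectangles, of this form or not.

\subsubsection*{Nonnegativity Inequalities}
Each inequality~\eqref{eq:nng} adds one row to the matrix of $f_n$, and one rectangle covers a row. Thus
\begin{equation}\label{eq:rows}
 \rc(f_n)\le\rc(f_{P_n})\le\rc(f_n)+\tbinom n2,
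\end{equation}
and the same holds for $\rc^*$.

\section{A Cheaper Protocol}\label{sec:prot}
The players agree on an auxiliary tree in advance. Write $k:=\lceil\log_2n\rceil=\log_2n+\vartheta$. Take a rooted full binary tree with leaf set $[n]$, in which $2^k-n$ leaves have depth $k-1$ and the others have depth~$k$. Since $2^\vartheta\ge1+\vartheta\ln2$, the depths of the leaves sum to
\[
 n\,(\log_2n+\vartheta+1-2^\vartheta)\le n\,(\log_2n+\tfrac12).
\]
Suppressing the root gives a tree $Y$ whose inner nodes all have degree~$3$.

A certificate consists of an unordered pair $\{u,v\}\subseteq[n]$ and an inner node $w$ on the $u$--$v$ path in~$Y$. Let $D(u,v,w)$ be the set of elements of $[n]$ in the component of $Y-w$ that contains neither $u$ nor~$v$. The players act as in Figure~\ref{fig:prot}.

\begin{figure}[ht]
\centering
\begin{tabular}{|ll|}
\hline
\textbf{Alice:}&Accept if $u,v\in S$ and $S\cap D(u,v,w)=\emptyset$. Otherwise reject.\\
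\hline
\textbf{Bob:}&Accept if the $u$--$v$ path in $T$ meets $D(u,v,w)$. Otherwise reject.\\
\hline
\end{tabular}
\caption{The response to the certificate $(\{u,v\},w)$}\label{fig:prot}
\end{figure}

\begin{lemma}
The protocol computes $f_n$ and has at most $n(n-1)(\log_2n-\frac12)$ certificates.
\end{lemma}
\begin{proof}
The node $w$ is a proper ancestor of $u$ or $v$ other than the root. So there are at most $(\operatorname{depth}u-1)+(\operatorname{depth}v-1)$ choices for it, and summing over the pairs gives the count.

Each certificate defines a witness rectangle, so no $0$-input is accepted by both players. Now let $f_n(S,T)=1$, and choose $t\notin S$ such that $S$ meets at least two components of $T-t$. Let $Y_S$ be the smallest subtree of $Y$ containing $S$, and let $w$ be its node closest to~$t$. As $|S|\ge2$, the node $w$ is an inner node of~$Y$. The component of $Y-w$ containing $t$ misses $S$, and the other two components split $S$ into nonempty parts $S'$ and $S''$.

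Some $u\in S'$ and $v\in S''$ lie in different components of $T-t$, since otherwise all of $S$ would lie in one component. For this pair, $D(u,v,w)$ contains $t$ and misses $S$. Both players accept.
\end{proof}

Together with~\eqref{eq:rows}, this proves the upper bound in Theorem~\ref{thm:main}. The next lemma does the same for Theorem~\ref{thm:frac}.

\begin{lemma}
$\rc^*(f_n)\le\binom n2\sum_{j=1}^{n-2}1/j$.
\end{lemma}
\begin{proof}
For a pair $\{u,v\}$, let $D_p$ be a $p$-random subset of $[n]\setminus\{u,v\}$. Give $R(u,v,D)$ the weight $\int_0^1\Pr[D_p=D]\,dp/p$. The weight spent on the pair is
\[
 \int_0^1\frac{1-(1-p)^{n-2}}p\,dp=\sum_{j=1}^{n-2}\frac1j .
\]
Let $f_n(S,T)=1$, and choose $t$ as in the previous proof. At least $|S|-1$ pairs in $S$ are separated by~$t$. For each of them, the rectangles with $t\in D$ and $D\cap S=\emptyset$ contain $(S,T)$, and their total weight is $\int_0^1(1-p)^{|S|-2}\,dp=1/(|S|-1)$.
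\end{proof}

The protocol of~\cite{KT}, like ours, uses only witness rectangles. Within this class, our protocol is optimal up to $\log_2(1/\ln 2)+o(1)$ bits, where $\log_2(1/\ln2)<0.53$.

\begin{proposition}\label{prop:wit}
Every covering of $f_n^{-1}(1)$ by witness rectangles has at least $n(n-1)\sum_{k=2}^{n-1}1/k$ members.
\end{proposition}
\begin{proof}
Order $[n]$ uniformly at random. For $2\le k\le n-1$, let $S$ consist of the first $k$ nodes, and let $t$ be the next node. Call a member $R(u,v,D)$ of the covering \emph{active at $k$} if $u,v\in S$ and $t$ is the first element of~$D$.

For every partition of $S$ into two nonempty parts, there is a tree $T$ in which the parts induce stars whose centers are adjacent to~$t$. A member containing $(S,T)$ is active at $k$, and its pair $\{u,v\}$ crosses the partition. Hence the pairs of the active members form a connected graph on $S$, and at least $k-1$ members are active at~$k$.

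A fixed member is active at $k$ with probability $\frac{k(k-1)}{n(n-1)}\,\pi_{k-1}$, where $\pi_j$ is the probability that the first element of $D$ has position $j$ in a random order of $[n]\setminus\{u,v\}$. Multiply the expected number of active members by $\frac{n(n-1)}{k(k-1)}$, sum over $k$, and use $\sum_j\pi_j=1$.
\end{proof}

\section{Proof of the Lower Bounds}\label{sec:lower}
Let $W$ be a finite set. A \emph{query} on $W$ is a pair $(A,t)$ with $A\subseteq W$ and $t\in W\setminus A$. A \emph{rule} has a \emph{body} $D\subseteq W$, and may have a \emph{head} $v\in W$. It \emph{covers} $(A,t)$ if
\[
 t\in D,\qquad A\cap D=\emptyset,\qquad\text{and its head, if it has one, lies in }A .
\]
Families of rules may contain repetitions. The next two lemmas account for the two bases of the logarithm.

\begin{lemma}[Kraft-type inequality]\label{lem:kraft}
Suppose that a family of rules covers all queries on $W$. Let $g$ be the number of headless rules, $\chi(v)$ the number of rules with head $v$, and $h:=\sum_v\chi(v)$. Then $\sum_{v\in W}2^{-\chi(v)}\le g$. Consequently,
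\[
 h+\kappa g\ge|W|\log_2\kappa\qquad\text{for all }\kappa\ge1 .
\]
\end{lemma}
\begin{proof}
We use induction on $|W|$; the case $W=\emptyset$ is trivial. Choose $t$ with $\chi(t)$ maximum, and a rule $\rho$ covering $(W\setminus\{t\},t)$. The body of $\rho$ is $\{t\}$. Neither $\rho$ nor a rule with head $t$ covers any query on $W\setminus\{t\}$. Discard these rules, delete $t$ from the other bodies, and apply the induction hypothesis to $W\setminus\{t\}$.

If $\rho$ is headless, we obtain $\sum_{v\ne t}2^{-\chi(v)}\le g-1$, which suffices because $2^{-\chi(t)}\le1$. If $\rho$ has head~$u$, then the term of $u$ has doubled, and we obtain $2^{-\chi(u)}+\sum_{v\ne t}2^{-\chi(v)}\le g$. This suffices because $\chi(u)\le\chi(t)$.

Finally, $\log_2s\le s$ for all $s>0$, so $\log_2\kappa\le\chi(v)+\kappa2^{-\chi(v)}$. Sum this over $v\in W$.
\end{proof}

\begin{lemma}\label{lem:harm}
Suppose that the rules carry nonnegative weights, and that every query on $W$ is covered with weight at least~$1$. Let $h$ and $g$ be the total weights of the rules with and without a head. Then
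\[
 h+\kappa g\ge|W|\ln\kappa\qquad\text{for all }\kappa\ge1 .
\]
\end{lemma}
\begin{proof}
For each $t\in W$, average the covering inequality of $(A,t)$ over a $p$-random $A\subseteq W\setminus\{t\}$. Then sum over~$t$; the total is at least $|W|$. Per unit of weight, a rule with a body of size $d\ge1$ contributes $d(1-p)^{d-1}$ if it is headless, and at most $p\,d(1-p)^{d-1}$ otherwise. Divide by $p$, integrate over $[1/\kappa,1]$, and use $1/p\le\kappa$ and $\int_0^1d(1-p)^{d-1}\,dp=1$.
\end{proof}

The link to spanning trees is the following.

\begin{lemma}[Reduction Lemma]\label{lem:red}
Fix $0<\varepsilon<1/5$, and let $q:=n^{-\varepsilon}$. There is a random experiment that produces a set $W\subseteq[n]$ with $\Exp|W|=(1-o(1))\,qn$, and a $1$-input $(S_A,T_t)$ of $f_n$ for each query $(A,t)$ on $W$, with the following property.

For every $1$-rectangle $R$ and every outcome, one can choose a family of rules covering all queries with $(S_A,T_t)\in R$, in such a way that
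\begin{enumerate}[label=(\roman*),nosep]
\item the expected number of rules with a head is at most $(2+o(1))\,q/n$;
\item the expected number of headless rules is at most $n^{2\varepsilon-2+o(1)}$.
\end{enumerate}
The error terms do not depend on $R$.
\end{lemma}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:frac}]
Take a covering of $f_n^{-1}(1)$ by $N$ $1$-rectangles. In every outcome, the rules of these rectangles together cover all queries on~$W$. Apply Lemma~\ref{lem:kraft} with $\kappa:=n^{1-4\varepsilon}$, and take expectations. Since $\kappa\,n^{2\varepsilon-2+o(1)}=o(q/n)$, we get
\[
 N\,(2+o(1))\,\frac qn\ \ge\ (1-o(1))\,qn\,(1-4\varepsilon)\log_2n .
\]
Thus $N\ge(\frac12-2\varepsilon-o(1))\,n^2\log_2n$ for every fixed $\varepsilon\in(0,1/5)$.

For a fractional covering of total weight $N$, give each rule the weight of its rectangle and use Lemma~\ref{lem:harm}. The same computation gives $N\ge(\frac12-2\varepsilon-o(1))\,n^2\ln n$. As $\varepsilon$ is arbitrarily small, both bounds follow from~\eqref{eq:rows}.
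\end{proof}

\section{Proof of the Reduction Lemma}\label{sec:red}
We use two published results.
\begin{itemize}
\item \emph{Sunflower lemma}~\cite{ER}. Among more than $k!\,(M-1)^k$ distinct sets of size $k$, there are $M$ whose pairwise intersections are all equal.
\item \emph{Spread lemma}~\cite{ALWZ,FKNP}, in the form of~\cite[Theorem~1.2]{MNSZ}. There is an absolute constant $c_0$ with the following property. Let $0<\theta<1$, and let $F$ be a random subset of $[n]$ with $\Pr[J\subseteq F]\le\theta^{|J|}$ for all $J\subseteq[n]$. If $p:=c_0\theta\ln n\le1$, then with probability at least $0.9$, a $p$-random subset of $[n]$ contains a set in the support of~$F$.
\end{itemize}
From now on, $n$ is large in terms of $\varepsilon$, and
\[
 \gamma:=1/\ln n,\qquad r:=\lceil3/\varepsilon\rceil,\qquad c:=\lceil8/\varepsilon\rceil .
\]
The notation $\tO(\cdot)$ hides a factor $(\ln n)^{O(1)}$. All implied constants depend only on~$\varepsilon$.

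\subsubsection*{The Random Inputs}
Choose \emph{hubs} $x,y,z_0,z_1,\dots,z_r$ independently and uniformly from $[n]$. Independently of the hubs and of each other, put the nodes of $[n]$ into classes. Each node goes into exactly one class, with the following probabilities:
\begin{center}
\begin{tabular}{c|c|c|c}
$W^\circ$&$H^\circ$&each of $C_x,C_{z_1},\dots,C_{z_r}$&each of $C_y,C_{z_0}$\\\hline
$q$&$n^{2\varepsilon-1}$&$\gamma$&$\alpha$
\end{tabular}
\end{center}
Here $\alpha=\frac12-O(\gamma)$ makes the probabilities sum to~$1$.

If two hubs coincide, let $W:=\emptyset$, so that there are no queries. Otherwise, obtain $W$ and $H$ from $W^\circ$ and $H^\circ$ by removing the hubs. Clearly $\Exp|W|=(1-o(1))\,qn$. For $A\subseteq W$, let
\[
 S_A:=\{x,y\}\cup H\cup A .
\]
For $t\in W$, the tree $T_t$ consists of
\begin{itemize}[nosep]
\item the path $z_0,x,t,y$ and the edges $tz_1,\dots,tz_r$;
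\item for each hub $a$, the edges from $a$ to all non-hub nodes of $C_a$;
\item the edges from $y$ to all nodes of $(H\cup W)\setminus\{t\}$.
\end{itemize}
We write $N_t(a)$ for the set of neighbors of $a$ in $T_t$. If $t\notin A$, then $T_t[S_A]$ consists of a star with center $y$ and the isolated node $x$, so $f_n(S_A,T_t)=1$. If $t\in A$, then $T_t[S_A]$ is connected.

For the rest of the section, fix a $1$-rectangle $R=\cA\times\cB$. A query $(A,t)$ is \emph{served} if $(S_A,T_t)\in R$. All our rules will have the body
\[
 D:=\{t\in W\mid T_t\in\cB\}.
\]
If $(A,t)$ is served, then $t\in D$. Also $A\cap D=\emptyset$, since any $t'\in A\cap D$ would put the $0$-input $(S_A,T_{t'})$ into~$R$. So the headless rule $D$ covers all served queries, and our task is to find few heads.

\subsubsection*{Cores}
Let $z\in[n]$, and let $K\subseteq[n]\setminus\{z\}$ with $|K|\le c$. A set $X$ \emph{completes $K$ at $z$} if some $S\in\cA$ satisfies $z\in S\subseteq\{z\}\cup K\cup X$. We call $K$ a \emph{core at $z$} if a $\gamma$-random $X\subseteq[n]$ fails to complete it with probability at most
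\[
 \eta_{|K|}:=n^{-c-4-|K|}.
\]
Let $L_z$ be the union of the inclusion-minimal cores at~$z$. Note that $z\notin L_z$. These objects depend on $R$ only, and not on the outcome of the experiment.

\begin{lemma}
There is an $\ell=\tO(1)$ such that $|L_z|\le\ell$ for all $z$.
\end{lemma}
\begin{proof}
Let $M:=\lceil\gamma^{-c}\ln^2n\rceil$. Suppose that $K_1,\dots,K_M$ are distinct minimal cores at $z$ of size $k\ge1$, with all pairwise intersections equal to $K_0$. If $X$ completes every $K_i$ and contains one of the disjoint sets $K_i\setminus K_0$, then it completes $K_0$. So the failure probability of $K_0$ is at most
\[
 M\eta_k+(1-\gamma^c)^M\le M\eta_k+e^{-\ln^2n}\le\eta_{k-1}\le\eta_{|K_0|}.
\]
Then $K_0$ is a core, contradicting minimality. By the sunflower lemma, there are at most $k!\,M^k$ minimal cores of each size $k\le c$.
\end{proof}

For $K\subseteq[n]$, let $B(K)$ be the set of nodes $z$ such that $K$ contains no core at~$z$. Call $K$ \emph{universal} if $|B(K)|<qn$.

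To each $K$ with $|K|\le2$ we attach a short list $\Lambda(K)$ of nodes. If $K$ is universal, let $\Lambda(K):=\emptyset$. Otherwise, consider the graph on $B(K)$ in which each $z$ is joined to the nodes of $L_z\cap B(K)$. Its average degree is at most $2\ell$, so by Tur\'an's theorem we can fix $B_0\subseteq B(K)$ with
\begin{equation}\label{eq:B0}
 |B_0|\ge\frac{qn}{2\ell+1}\qquad\text{and}\qquad L_z\cap B_0=\emptyset\ \text{ for all }z\in B_0 .
\end{equation}
Let $\omega_v$ be the fraction of the nodes $z\in B_0$ for which $v\in L_z$. With $\beta:=1/\ln^2n$, define
\[
 \Lambda(K):=\{v\notin K\mid\omega_v\ge\beta\}.
\]
Since $\sum_v\omega_v\le\ell$, we have $|\Lambda(K)|\le\ell/\beta=\tO(1)$.

The next lemma holds for all served queries simultaneously. We need this because the proof of Lemma~\ref{lem:kraft} chooses its queries adaptively.

\begin{lemma}\label{lem:good}
With probability at least $1-4n^{-3}$, the following hold for every served query $(A,t)$.
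\begin{enumerate}[label=(\alph*),nosep]
\item For every $z\in S_A$, the set $S_A$ contains a core at $z$.
\item For every hub $a$, the set $N_t(a)$ contains no core at $a$.
\item The empty set is not universal.
\item The set $S_A$ meets $\Lambda(K)$ for every non-universal $K$ with $|K|\le2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We exclude four events, each of probability at most $n^{-3}$. Every $S_A$ is contained in $U:=\{x,y\}\cup W^\circ\cup H^\circ$. For each $J\subseteq[n]$, a union bound over the ways in which its elements can enter $U$ gives
\[
 \Pr[J\subseteq U]\le(2/n+q+n^{2\varepsilon-1})^{|J|}\le(2q)^{|J|}.
\]

(a) Let $E_z$ be the event that some $S\in\cA$ with $z\in S\subseteq U$ contains no core at~$z$. It suffices to show $\Pr[E_z]\le n^{-4}$ for every~$z$. Suppose that this fails for some~$z$. Condition on $E_z$, select such a set $S$, and let $F:=S\setminus\{z\}$. The resulting distribution satisfies $\Pr[J\subseteq F]\le n^4(2q)^{|J|}$ for all~$J$.

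Put $\theta:=2\sqrt q$. Let $K$ be inclusion-maximal with $\Pr[K\subseteq F]\ge\theta^{|K|}$; the empty set satisfies this inequality. Then $q^{-|K|/2}\le n^4$, so $|K|\le c$. By maximality, the set $F\setminus K$, conditioned on $K\subseteq F$, satisfies the hypothesis of the spread lemma.

With $p=c_0\theta\ln n$, a $\gamma$-random set can be coupled to contain $\lfloor\gamma/p\rfloor\ge n^{\varepsilon/3}$ independent $p$-random sets. It therefore fails to complete $K$ at $z$ with probability at most $10^{-n^{\varepsilon/3}}\le\eta_c$. So $K$ is a core at~$z$. But $K$ lies in one of the selected sets $S$, a contradiction.

(b) Condition on the hubs, and let $K$ be a core at a hub~$a$. Let $C_a'$ be the set of non-hub nodes of $C_a$. It can be coupled to contain a $\gamma$-random subset of the non-hub nodes. The latter is distributed as a $\gamma$-random subset of $[n]$ conditioned on avoiding the hubs, and that condition has probability at least $\frac12$. Hence $C_a'$ fails to complete $K$ at $a$ with probability at most $2\eta_0$. We exclude the event that this happens for some hub and some core. Its probability is at most $2(r+3)(n+1)^c\eta_0\le n^{-3}$.

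Now suppose that $(A,t)$ is served and $N_t(a)$ contains a core at~$a$. As $C_a'\subseteq N_t(a)$, some $S\in\cA$ satisfies $a\in S\subseteq\{a\}\cup N_t(a)$. Then $T_t[S]$ is a star, so $(S,T_t)$ is a $0$-input in $R$, which is impossible.

(c) If $\emptyset$ is universal, we exclude the event that $z_1,\dots,z_r$ all lie in $B(\emptyset)$. It has probability at most $q^r\le n^{-3}$. Outside this event, $\emptyset$ is a core at some hub, so by~(b) no query is served.

(d) Fix a non-universal $K$ with $|K|\le2$, together with its $B_0$ and $\omega$. Call $z\in B_0$ \emph{clean} if it is not a hub and $L_z\cap U\subseteq K\cup\Lambda(K)$. The fraction of $B_0$ that is not clean is at most
\[
 \frac{r+3}{|B_0|}+2\beta+Z,\qquad\text{where}\quad
 Z:=\sum_{v\in(W^\circ\cup H^\circ)\setminus(K\cup\Lambda(K))}\omega_v .
\]
The term $2\beta$ accounts for $x$ and~$y$. The variable $Z$ is a sum of independent terms in $[0,\beta]$. Since $e^s\le1+2s$ on $[0,1]$, we have $\Exp e^{Z/\beta}\le\exp(4q\ell/\beta)\le2$. Hence $\Pr[Z\ge\frac14]\le2e^{-(\ln^2n)/4}$. If $Z<\frac14$, at least half of $B_0$ is clean.

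By~\eqref{eq:B0}, the set of clean nodes is determined by the hubs and the classes of the nodes outside~$B_0$. So the probability that $H^\circ$ contains no clean node is at most
\[
 2e^{-(\ln^2n)/4}+\exp\bigl(-n^{\varepsilon}/(4\ell+2)\bigr).
\]
We exclude this event for each of the at most $(n+1)^2$ sets $K$, at a total cost of at most $n^{-3}$.

Now let $(A,t)$ be served, and let $z\in H^\circ$ be clean. Then $z\in H\subseteq S_A$. By~(a), $S_A$ contains a minimal core $K'$ at $z$, and $K'\subseteq L_z\cap U\subseteq K\cup\Lambda(K)$. As $z\in B(K)$, we have $K'\not\subseteq K$. Thus $K'$ meets $\Lambda(K)$.
\end{proof}

\subsubsection*{A Coloring Lemma}
The leading constant comes from the following fact about graphs.

\begin{lemma}\label{lem:col}
Color the nodes of a finite graph $\Gamma$ independently: red with probability $\alpha$, blue with probability $\alpha$, and not at all with probability $\tau:=1-2\alpha>0$. For an edge $uv$, let $p_{uv}$ be the probability that no edge has two red or two blue ends, given that $u$ is red and $v$ is blue. Then $\sum_{uv\in\Gamma}p_{uv}\le1+o(1)$ as $\tau\to0$, uniformly in $\Gamma$. The sum is over unordered edges; note that $p_{uv}=p_{vu}$.
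\end{lemma}
\begin{proof}
Assume $\alpha\ge0.4$, and put $m:=\tau^{-1/5}$. Take a maximum matching, of size $\nu$. Its $2\nu$ nodes meet every edge, so we can assign each edge to one of its ends among them. For such a node $u$, let $j_u:=\max(\deg u,\nu)$.

Let $uv$ be assigned to $u$. The other neighbors of $u$ must not be red, so $p_{uv}\le0.6^{\deg u-1}$. At least $\nu-2$ matching edges avoid $u$ and $v$, and each of them independently has two red or two blue ends with probability $2\alpha^2\ge0.3$. Together, these facts give $p_{uv}\le0.7^{\,j_u-2}$. So the edges assigned to $u$ contribute at most $j_u^2\,0.7^{\,j_u-2}/\nu$. All nodes with $j_u>m$ together contribute at most $2\sup_{j>m}j^2\,0.7^{\,j-2}=o(1)$.

The remaining edges, if there are any, form a graph $\Gamma'$ with at most $2m^2$ edges and $s\le4m^2$ nodes. Outcomes that leave a node of $\Gamma'$ uncolored contribute at most $8m^4\tau=o(1)$ to $\sum_{uv\in\Gamma'}p_{uv}$. The other outcomes contribute only if they color $\Gamma'$ properly, so we may assume that $\Gamma'$ is bipartite.

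Let $\Gamma'$ have $s-k$ components. Given the colors of $u$ and $v$, it has $2^{s-k-1}$ proper colorings, each of probability at most $2^{-(s-2)}$. So each edge contributes at most $2^{1-k}$. Over $\mathbb F_2$, the incidence vectors of the edges span a space of dimension~$k$. They all lie in the half of this space on which the coordinates of one side of the bipartition sum to~$1$. Hence $\Gamma'$ has at most $2^{k-1}$ edges, and the lemma follows.
\end{proof}

\subsubsection*{Choosing the Heads}
Define the non-random set
\[
 \Lambda:=\Lambda(\emptyset)\ \cup\bigcup_{u\in\Lambda(\emptyset)}\Bigl(\Lambda(\{u\})\ \cup\bigcup_{v\in\Lambda(\{u\})}\Lambda(\{u,v\})\Bigr),
\]
and let $\Gamma$ be the graph on $\Lambda$ whose edges are the universal pairs. Further, put
\[
 Q:=\begin{cases}\Lambda&\text{if }x\notin\Lambda,\\ \Lambda\cup L_x&\text{if }x\in\Lambda.\end{cases}
\]
Both $\Lambda$ and $Q$ have size $\tO(1)$.

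Call the outcome \emph{good} if the conclusion of Lemma~\ref{lem:good} holds. Consider a good outcome and a served query $(A,t)$. Starting from $\emptyset$, which is not universal by~(c), apply~(d) up to three times. Each application gives a new node of $S_A\cap\Lambda$, so
\begin{equation}\label{eq:three}
 |S_A\cap\Lambda|\ge3,\quad\text{or}\quad S_A\cap\Lambda\text{ contains a universal set of size $1$ or $2$.}
\end{equation}
By~(a), $S_A$ contains a minimal core at $y$. By~(b), this core contains $x$, because $S_A\setminus\{x,y\}\subseteq N_t(y)$. Likewise, $S_A$ contains a minimal core at $x$, which is nonempty by~(b). So $S_A\setminus\{x\}$ meets $L_x$. If $x\notin\Lambda$, it also meets $\Lambda$, by~\eqref{eq:three}. In either case,
\begin{equation}\label{eq:Q}
 x\in L_y\qquad\text{and}\qquad(S_A\setminus\{x\})\cap Q\ne\emptyset .
\end{equation}

If no query is served, we take no rules. Otherwise, we use the first of the following cases that applies.

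\medskip\noindent
\emph{Case 1: the outcome is not good, or $Q$ meets $H^\circ\cup\{y,z_0,\dots,z_r\}$.}
Take the single headless rule~$D$.

We bound the probability of this case. If the outcome is good, then $x\in L_y$ by~\eqref{eq:Q}, and $\Pr[x\in L_y]\le\ell/n$. Given $x$ and $y$, the set $Q$ meets $H^\circ\cup\{z_0,\dots,z_r\}$ with probability $\tO(n^{2\varepsilon-1})$. If $x\in L_y$ and $y\in Q$, then
\[
 (y\in\Lambda\text{ and }x\in L_y)\qquad\text{or}\qquad(x\in\Lambda\text{ and }y\in L_x),
\]
and each of these events has probability at most $|\Lambda|\ell/n^2$. By Lemma~\ref{lem:good}, Case~1 therefore has probability $\tO(n^{2\varepsilon-2})$. No other case uses a headless rule, so this proves~(ii).

\medskip\noindent
\emph{Case 2: $|\Lambda\cap W^\circ|\ge2$, or one of $y,z_0$ lies in $B(K)$ for some universal $K\subseteq\Lambda$ with $|K|\le2$.}
Take one rule with body $D$ for each head in $Q\cap W$. As Case~1 does not apply, \eqref{eq:Q} shows that $A$ meets $Q$ for every served query $(A,t)$. So all served queries are covered.

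The events $x\in L_y$ and $|\Lambda\cap W^\circ|\ge2$ are independent. Hence the first alternative contributes $\tO(q^2/n)$ to the expected number of rules. The second alternative depends only on $y$ and $z_0$, and has probability $\tO(q)$ by the definition of a universal set. Given $y$ and $z_0$, we have $x\in L_y$ with probability at most $\ell/n$. Given all hubs, $\Exp|Q\cap W^\circ|=\tO(q)$. Altogether, Case~2 contributes $\tO(q^2/n)=o(q/n)$.

\medskip\noindent
\emph{Case 3: all other outcomes.}
For an ordered pair $(u,v)$ with $uv\in\Gamma$, color $u$ red and $v$ blue. Color each other node of $\Lambda$ red if it is in $C_{z_0}$, and blue if it is in $C_y$. Call $(u,v)$ \emph{live} if no edge of $\Gamma$ has two red or two blue ends. Take one rule with body $D$ for each head $v\in W$ such that $xv\in\Gamma$ and $(x,v)$ is live.

Let $(A,t)$ be served. As Case~2 does not apply, every universal $K\subseteq\Lambda$ with $|K|\le2$ contains a core at $y$ and a core at $z_0$. By~(b), every such $K$ satisfies
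\begin{equation}\label{eq:split}
 K\not\subseteq N_t(y)\qquad\text{and}\qquad K\not\subseteq N_t(z_0).
\end{equation}
The set $S_A\cap\Lambda$ lies in $\{x\}\cup(\Lambda\cap W^\circ)$, so it has at most two elements. By~\eqref{eq:three}, it contains a universal set $K$, and $K\subseteq\{x\}\cup A$. Since $A\subseteq N_t(y)$ and $x\in N_t(z_0)$, condition~\eqref{eq:split} forces $K=\{x,v\}$ with $v\in A$.

The only hub in $\Lambda$ is $x$. Hence, in the coloring for $(x,v)$, all red nodes lie in $N_t(z_0)$ and all blue nodes lie in $N_t(y)$. By~\eqref{eq:split}, the pair $(x,v)$ is live. Thus the rule with head $v$ was taken, and it covers $(A,t)$.

Finally, fix an ordered pair $(u,v)$ with $uv\in\Gamma$. Whether it is live depends only on the classes of the nodes other than $u$ and~$v$. So the three events ``$x=u$'', ``$v\in W^\circ$'' and ``$(u,v)$ is live'' are independent. By Lemma~\ref{lem:col}, the expected number of rules from Case~3 is at most
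\[
 \frac qn\cdot2\sum_{uv\in\Gamma}p_{uv}\le(2+o(1))\,\frac qn .
\]
Together with Case~2, this proves~(i).

\medskip
The Reduction Lemma is proved, and with it Theorems~\ref{thm:main} and~\ref{thm:frac}.\qed

\section{Conclusions}\label{sec:concl}
The leading term of the fractional rectangle covering number of $P_n$ is now known. For the integral number, we have not determined the leading constant: the ratio $\rc(f_{P_n})/(n^2\log_2n)$ lies between $\frac12-o(1)$ and $1$, and we do not know whether it converges.

The remaining factor of $2$ has a concrete source. The Reduction Lemma allows a witness rectangle $R(u,v,D)$ to count twice, once for $x=u$ and once for $x=v$. By Theorem~\ref{thm:frac}, fractional coverings can make full use of both roles. By Proposition~\ref{prop:wit}, integral coverings by witness rectangles cannot, since their constant is at least $\ln2$. Is the protocol of Section~\ref{sec:prot} optimal up to $o(1)$ bits?

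\end{document}
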